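# An integral test for barrier-based GNE seeking with flexible passive agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient play with a log-barrier is known to steer a class of finite-dimensional passive agents to an approximate generalized Nash equilibrium (GNE) without reaching the boundary of the coupled constraints. We ask whether this protection survives when the agents have infinitely many vibration modes. We treat strictly monotone games under full information, semilinear passive agents with quadratic storage and bounded input operators, and barriers of logarithmic to polynomial growth. An explicit integral, formed from the barrier and the transfer function of the agents' linear part, bounds from below the stored energy needed to approach the boundary. If it diverges, every finite-energy state with strictly feasible actions yields bounded inputs, a positive margin and convergence of the actions. If it converges, some lossless agent with comparable high-frequency behaviour reaches the boundary in finite time while its input blows up. For undamped flexible robots under polytopic velocity constraints, the log-barrier protects rods but not Euler–Bernoulli beams, for which the inverse square is the weakest power barrier that works. We also construct two types of agent that are each safe among their own type, but unsafe together.

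## I. Introduction

When the players of a generalized game are physical systems, their shared constraints usually have to hold during the transient as well as at equilibrium. Primal-dual schemes such as [2] enforce them only asymptotically. Romano and Pavel [1] obtained feasibility at all times for a class of equilibrium-independent passive (EIP) agents by adding a log-barrier to every cost, and applied the method to flexible robots made of two masses. A recent design based on control barrier functions [3] reaches the exact variational GNE for multi-integrator agents with affine constraints.

The convergence proof in [1] rests on the storage function. The feasibility proof also uses the Lipschitz constant of the agents' drift. For an elastic structure, this constant grows with the highest frequency kept in the model, and it is infinite for the structure itself.

In this paper, we ask which passive agents a barrier actually protects, and how much stored energy it takes to push them to within a given distance of a constraint.

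The closest results for infinite-dimensional passive systems concern funnel control [4], [5]. With a constant funnel, that feedback is the gradient of a log-barrier for a ball. These works allow unbounded input operators and time-varying funnels, which we do not. However, they require a smooth, compatible initial state, whereas passivity controls only the energy. In another direction, [6] shows that a scalar equation with repulsion $s^{-\gamma}$ and an exogenous $\lambda$-Hölder forcing stays positive if $\gamma>(1-\lambda)/\lambda$. We borrow from it the comparison between repulsion and forcing at a single scale. That condition is only sufficient, and it omits the critical exponents, which here include the log-barrier acting on a rod. Reaching them requires adding up the energy spent at all scales, including the vibration that the barrier itself excites.

*Contributions.* We consider strictly monotone games with compact convex constraints, full information, and semilinear passive agents with quadratic storage and bounded input operators. Let $b(s)$ be the barrier force at slack $s$, assumed to grow between $1/s$ and a power of $1/s$. Let $H$ be the transfer function of the agents' linear part, and set

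$$
\omega(h)=\operatorname{tr}\Big[\lim_{\sigma\to\infty}\sigma H(\sigma)-\tfrac1hH\big(\tfrac1h\big)\Big],\qquad 
\mathcal E(\delta)=\int_\delta^1\frac{s\,ds}{\omega(s/b(s))+(s/b(s))^2}.
$$

Theorem 1 shows that going from a fixed slack to slack $\delta$ takes an initial energy of at least $c\,\mathcal E(\delta)-1$, where $c>0$ does not depend on the number of modes. Hence $\mathcal E(0)=\infty$ guarantees strict feasibility for all time. For the log-barrier, this is the Osgood-type condition

$$
\int_0^1\frac{dh}{\omega(h)+h^2}=\infty. \tag{1}
$$

Theorem 2 gives a converse for given lossless agents at a flat part of the boundary, under a regularity condition on the transfer function. Theorem 3 shows, with no regularity condition, that the test is necessary and sufficient for the class of all agents obeying a given bound on $\omega$. It also shows that the order of the energy estimate is attained within that class.

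Section II collects facts about semigroups, and Section III states the problem. Sections IV and V prove the estimate and its converse. Sections VI and VII treat flexible robots and a shared capacity constraint.

*Notations:* $|\cdot|$ is the Euclidean norm, $|z|_Q^2=z^\top Qz$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. Hilbert space and operator norms are written $\|\cdot\|$. The positive constants $c,C$ may change from line to line, and $\alpha\asymp\beta$ means $c\beta\le\alpha\le C\beta$.

## II. Background

### A. Contraction Semigroups

The following facts are standard [7]. Let $A$ generate a strongly continuous contraction semigroup $T(t)$ on a real Hilbert space $X$. Solutions of $\dot x=Ax+w$ are understood in the mild sense,

$$
x(t)=T(t-t_0)x(t_0)+\int_{t_0}^tT(t-r)w(r)\,dr. \tag{2}
$$

They satisfy

$$
\tfrac12\|x(t)\|^2\le\tfrac12\|x(t_0)\|^2+\int_{t_0}^t\langle x,w\rangle\,dr. \tag{3}
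$$

If $w$ is a globally Lipschitz function of $x$, solutions exist globally and are unique. If $A$ is skew-adjoint, $T$ extends to a group of isometries.

### B. Spectral Representation

By the Sz.-Nagy dilation theorem [8], the complexification of $X$ is a subspace of a Hilbert space carrying a projection-valued measure $P$ on $\mathbb R$ such that

$$
\langle T(t)x,x'\rangle=\int e^{\mathrm i\xi t}\,d\langle P(\xi)x,x'\rangle,\qquad t\ge0,\quad x,x'\in X. \tag{4}
$$

Let $G:\mathbb R^m\to X$ be linear, $M=G^*G$, and $H(\sigma)=G^*(\sigma I-A)^{-1}G$. For $a\in\mathbb R^m$, let $\mu_a$ be the image of the finite measure $\|P(\cdot)Ga\|^2$ under $\xi\mapsto|\xi|$. Since $X$ is real, $a^\top G^*T(t)Ga=\int\cos(\xi t)\,d\mu_a$. Taking Laplace transforms,

$$
\omega_a(h):=a^\top\big[M-\tfrac1hH(\tfrac1h)\big]a=\int\frac{h^2\xi^2}{1+h^2\xi^2}\,d\mu_a(\xi).
$$

Put $\mu=\sum_j\mu_{e_j}$, $\omega=\sum_j\omega_{e_j}$ and $\chi_h(\xi)=\min(1,h\xi)$. We call $\omega$ the *roughness* of $(A,G)$. It is continuous and nondecreasing, tends to $0$ as $h\to0$, and satisfies

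$$
\omega(h)\le\int\chi_h^2\,d\mu\le2\omega(h),\qquad \omega(\lambda h)\le\lambda^2\omega(h)\quad(\lambda\ge1). \tag{5}
$$

The same holds for $\omega_a$ and $\mu_a$.

If $A$ is skew-adjoint, no dilation is needed. For real $\Lambda\in L^2(\mu_a)$, the vector $v=\Lambda((A^*A)^{1/2})Ga\in X$ then satisfies

$$
\|v\|^2=\int\Lambda^2d\mu_a,\qquad a^\top G^*T(t)v=\int\cos(\xi t)\Lambda(\xi)\,d\mu_a,\quad t\in\mathbb R. \tag{6}
$$

## III. Problem Formulation

Agent $i\in\{1,\dots,N\}$ has action $y_i\in\mathbb R^{m_i}$ and cost $\mathcal J_i(y_i,y_{-i})$. The joint action $y\in\mathbb R^m$ is restricted to $\Omega=\{y:g_\ell(y)\le0,\ \ell=1,\dots,p\}$. The *margin* of $y$ is $d(y)=\min_\ell(-g_\ell(y))$.

**Assumption 1.** Each $\mathcal J_i$ is convex and $C^1$ in $y_i$, and $F=\operatorname{col}(\nabla_i\mathcal J_i)$ is Lipschitz and strictly monotone. Each $g_\ell$ is convex and $C^2$, $\Omega$ is compact, and some $q_0$ has $d_0:=d(q_0)>0$.

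On $\operatorname{int}\Omega=\{d>0\}$, we use the barrier

$$
\phi(y)=\sum_{\ell}\int_{-g_\ell(y)}^1b(s)\,ds,\qquad \nabla\phi(y)=\sum_\ell b(-g_\ell(y))\nabla g_\ell(y).
$$

**Assumption 2.** The function $b:(0,\infty)\to(0,\infty)$ is $C^1$, and $1\le-sb'(s)/b(s)\le\gamma$ for some $\gamma\ge1$.

The log-barrier of [1] is $b(s)=\rho/s$. The quantity $\tau(s)=s/b(s)$ is the time scale on which the barrier restores a slack $s$. Let $\psi=\tau^{-1}$. For $\lambda\ge1$, Assumption 2 gives

$$
\lambda^{-\gamma}\le\frac{b(\lambda s)}{b(s)}\le\lambda^{-1},\qquad \lambda^2\le\frac{\tau(\lambda s)}{\tau(s)}\le\lambda^{1+\gamma}. \tag{7}
$$

Thus $\phi$ is convex and $C^2$, and it tends to $+\infty$ at $\partial\Omega$. The operator $F+\nabla\phi$ is maximal monotone with bounded domain, hence onto [9]. It has exactly one zero $y^*$. The weak duality argument of [1, Lemma 4], with multipliers $b(-g_\ell(y^*))$, shows that $y^*$ is an $\varepsilon$-variational GNE with $\varepsilon=-\sum_\ell g_\ell(y^*)b(-g_\ell(y^*))$. For the log-barrier, $\varepsilon=p\rho$.

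Agent $i$ evolves in a real Hilbert space $X_i$ according to

$$
\mathcal P_i:\quad \dot x_i=A_ix_i+f_i(x_i)+G_iu_i,\qquad y_i=G_i^*x_i .
$$

**Assumption 3.** For each $i$:

a) $A_i$ generates a contraction semigroup, and $G_i:\mathbb R^{m_i}\to X_i$ is linear and injective;

b) $f_i$ is Lipschitz and $-f_i$ is monotone;

c) for each $\bar y_i$, there is $\pi_i(\bar y_i)\in D(A_i)$ with $A_i\pi_i(\bar y_i)+f_i(\pi_i(\bar y_i))=0$ and $G_i^*\pi_i(\bar y_i)=\bar y_i$.

*Remark 1.* By (3), these agents are EIP with storage $\frac12\|x_i-\bar x_i\|^2$. In finite dimensions, this is Assumption 3 of [1] for quadratic storage, without the observability requirement.

Dropping the index denotes stacking, and $M$, $H$, $\omega$ refer to the stacked pair $(A,G)$. In particular $M\succ0$. The feedback of [1] gives

$$
\Sigma:\quad \dot x=Ax+f(x)+Gu(y),\qquad u(y)=-F(y)-\nabla\phi(y),\qquad y=G^*x, \tag{8}
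$$

with equilibrium $x^*=\pi(y^*)$. The restriction of $u$ to any set $\{d\ge\delta\}$, $\delta>0$, has a globally Lipschitz extension. So every $x(0)\in X$ with $d(y(0))>0$ gives a unique maximal solution with $d(y)>0$, and this solution is global if its margin is bounded away from zero.

**Definition 1.** $\Sigma$ is *safe* if all these solutions are global, that is, if $\operatorname{int}\Omega$ is output-positively-invariant.

**Definition 2.** Let $\bar\omega(h)=\omega(h)+h^2$. The *energy integral* is

$$
\mathcal E(\delta)=\int_{\min(\delta,1)}^1\frac{s\,ds}{\bar\omega(\tau(s))},\qquad\delta\ge0 .
$$

Replacing $\omega$ by $\omega_a$ defines $\bar\omega_a$ and $\mathcal E_a$.

For the log-barrier, the substitution $h=s^2/\rho$ turns $\mathcal E(0)=\infty$ into (1).

## IV. Constraint Satisfaction and Convergence

We view the actions as a perturbed gradient flow of $\phi$. A small margin will require a large perturbation at every intermediate scale, and we then show that the energy costs of these scales add up.

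Assumptions 1–3 hold throughout this section. The constants in Lemmas 1–4 depend only on $g$, $b$, $m$, positive upper and lower bounds for the eigenvalues of $M$, and, in Lemma 4, on $\delta_0$.

Let $L$ bound all $|\nabla g_\ell|$ on $\Omega$, and put $B(y)=\sum_\ell b(-g_\ell(y))$, so that $|\nabla\phi|\le LB$. The first two lemmas concern continuous functions $y:[0,h]\to\operatorname{int}\Omega$ and $W$ related by

$$
y(r)=y(0)+W(r)-M\int_0^r\nabla\phi(y)\,dt. \tag{9}
$$

Their proofs adapt the smoothing estimate for convex gradient flows [9] and Tanaka's estimate for reflection in convex sets [10].

**Lemma 1.** If $0<\theta\le d_0$ and $|W|\le\theta/(4L)$ on $[0,h]$, then

$$\int_0^hB(y)\,dt\le C\theta+2ph\,b(\theta/2).$$

*Proof.* See Appendix A. ∎

**Lemma 2.** There exist $K\ge1$ and $\eta,\bar s>0$ with the following property. If $0<s\le\bar s$, $h=K\tau(s)$ and $|W|\le\eta s$ on $[0,h]$, then $d(y(h))>s$.

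*Proof.* See Appendix B. ∎

For integers $k\ge0$, set

$$
s_k=2^{-k},\qquad\tau_k=\tau(s_k),\qquad\alpha_k=\frac{s_k}{\bar\omega(\tau_k)},\qquad c_k=\alpha_ks_k .
$$

By (5) and (7), $c_{k+1}\asymp c_k\asymp\int_{s_{k+1}}^{s_k}s\,ds/\bar\omega(\tau(s))$. Therefore

$$
1+\mathcal E(\delta)\asymp1+\sum_{s_k\ge\delta}c_k\asymp1+\mathcal E(\delta/2). \tag{10}
$$

We measure the oscillation of a free response by the seminorm

$$
\Theta_h(x)=\sup\big\{|G^*(T(r)-I)T(t)x|:\ t\ge0,\ 0\le r\le h\big\}.
$$

It satisfies $\Theta_h(T(t)x)\le\Theta_h(x)$.

**Lemma 3.** Let $J$ be a set of indices with $S=\sum_{k\in J}c_k<\infty$, and let $\Lambda_J=\sum_{k\in J}\alpha_k\chi_{\tau_k}$. Then

a) $\int\Lambda_J^2\,d\mu\le32S$ and $\sum_{k\in J}\alpha_k\tau_k\le2\sqrt S$;

b) $\Theta_h(x)\le C\sqrt{\omega(h)}\,\|x\|$ and $\sum_{k\in J}\alpha_k\Theta_{K\tau_k}(x)\le C\sqrt S\,\|x\|$ for all $x\in X$.

*Proof.* See Appendix C. ∎

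**Lemma 4.** Let $w$ be continuous, and let $x$ solve $\dot x=Ax+w(t)-G\nabla\phi(y)$ on $[0,t]$ with $y=G^*x\in\operatorname{int}\Omega$. Suppose that $d(y(0))\ge\delta_0>0$, and that $\|x\|,\|w\|\le R$ on $[0,t]$, where $R\ge1$. Then $\mathcal E(d(y(t)))\le CR^2$.

*Proof.* On a subinterval starting at $t_0$, the output satisfies (9) with a perturbation $W_{t_0}$. By (2), with $t_1=t_0+r$,

$$
W_{t_0}(r)=G^*(T(r)-I)x(t_0)-\int_{t_0}^{t_1}G^*(T(t_1-t')-I)G\nabla\phi(y)\,dt'+\int_{t_0}^{t_1}G^*T(t_1-t')w\,dt'.
$$

For $r\le h$, this gives

$$
|W_{t_0}(r)|\le\Theta_h(x(t_0))+\int_{t_0}^{t_0+r}\Theta_h(G\nabla\phi(y))\,dt'+CRh. \tag{11}
$$

Define $h_*$ by $R^2\bar\omega(h_*)=\epsilon^2$, where $\epsilon\in(0,1)$ is a constant chosen below. Then $Rh_*\le\epsilon$.

First, we bound the impulse of the barrier on intervals of length $r\le h_*$. By (11) and Lemma 3(b),

$$
|W_{t_0}(r)|\le C\epsilon\Big(1+\int_{t_0}^{t_0+r}B(y)\,dt'\Big).
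$$

As long as $|W_{t_0}|\le d_0/(4L)$, Lemma 1 with $\theta=d_0$ bounds this integral by a constant independent of $\epsilon$. For small $\epsilon$, the right side is then strictly below $d_0/(4L)$. By continuity that level is never reached, and so

$$
\int_{t_0}^{t_0+r}B(y)\,dt'\le C,\qquad|W_{t_0}(r)|\le C\epsilon\qquad(r\le h_*). \tag{12}
$$

For $r\le h_*$, (9) now gives $|y(r)-y(0)|\le C\epsilon(1+b(\delta_0/2))$ as long as $d(y)\ge\delta_0/2$. Reduce $\epsilon$ so that this is less than $\delta_0/(2L)$. If $t\le h_*$, it follows that $d(y(t))\ge\delta_0/2$, and $\bar\omega(h)\ge h^2$ gives $\mathcal E(d(y(t)))\le C$.

Next, let $t>h_*$. Put $t_*=t-h_*$, $\delta=d(y(t))$ and

$$
J=\{k:\ \delta\le s_k\le\bar s,\ K\tau_k\le h_*\},\qquad S=\sum_{k\in J}c_k .
$$

The set $J$ is finite. For $k\in J$, Lemma 2 on $[t-K\tau_k,t]$ shows that the perturbation on that interval exceeds $\eta s_k$ somewhere. Apply (11), and use (2) to express $x(t-K\tau_k)$ through $x(t_*)$. This yields

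$$
\eta s_k\le\Theta_{K\tau_k}(x(t_*))+\int_{t_*}^t\big[\Theta_{K\tau_k}(w)+\Theta_{K\tau_k}(G\nabla\phi(y))\big]dt'+CR\tau_k .
$$

The arguments of the seminorms no longer depend on $k$. Multiplying by $\alpha_k$, summing over $J$, and using Lemma 3 and (12), we get

$$
\eta S\le C\sqrt S\Big(R+Rh_*+\int_{t_*}^tB(y)\,dt'\Big)+CR\sqrt S\le CR\sqrt S.
$$

Hence $S\le CR^2$.

Finally, there are two kinds of index with $s_k\ge\delta$ outside $J$.

1) Those with $s_k>\bar s$ contribute at most $\sum_{s_k>\bar s}s_k^2/\tau_k^2\le C$ to $\sum c_k$.

2) Those with $K\tau_k>h_*$ have $\bar\omega(\tau_k)\ge\epsilon^2/(KR)^2$ by (5). They contribute at most $CR^2\sum_ks_k^2\le CR^2$.

The claim follows from (10). ∎

**Theorem 1.** Under Assumptions 1–3, for each $\delta_0>0$ there is $C$ such that every solution of (8) with $d(y(0))\ge\delta_0$ satisfies

$$
\mathcal E\big(d(y(t))\big)\le C\big(1+\|x(0)-x^*\|^2\big) \tag{13}
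$$

on its interval of existence. The constant depends on the agents only through bounds on $M$, $M^{-1}$, $\|x^*\|$, $\|f(x^*)\|$ and the Lipschitz constant of $f$.

If $\mathcal E(0)=\infty$, then $\Sigma$ is safe and $y(t)\to y^*$. In that case, the margin has a positive lower bound and $|u|$ has an upper bound, both depending on $x(0)$ only through $\delta_0$ and $\|x(0)-x^*\|$.

*Proof.* Apply (3) to $x-x^*$. Since $-f$ and $\nabla\phi$ are monotone and $u(y^*)=0$,

$$
\tfrac12\|x(t)-x^*\|^2+\int_0^t(y-y^*)^\top(F(y)-F(y^*))\,dt'\le\tfrac12\|x(0)-x^*\|^2. \tag{14}
$$

So Lemma 4 applies with $w=f(x)-GF(y)$ and $R=C(1+\|x(0)-x^*\|)$, which proves (13).

If $\mathcal E(0)=\infty$, then (13) bounds the margin from below. The solution is therefore global, and $u$ is bounded. By (9), (11) and Lemma 3(b), $y$ is uniformly continuous. Barbalat's lemma shows that the integrand in (14) tends to zero. Since $\Omega$ is compact and $F$ is strictly monotone, $y(t)\to y^*$. ∎

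*Remark 2.* If $A$ is bounded, then $\omega(h)=O(h^2)$ and $\mathcal E(0)=\infty$ for every admissible barrier. This is why no such condition arises in finite dimensions.

## V. Reaching the Boundary

We call the agents *lossless* if $f=0$ and $A$ is skew-adjoint. The map $\pi$ can then be chosen linear. We call $\bar y\in\partial\Omega$ a *flat point with normal $a$* if exactly one constraint is active at $\bar y$, and it is affine with gradient $a$. By Assumption 1, $a\neq0$. Fix $r_0>0$ such that the other constraints are strictly satisfied on $\{|y-\bar y|\le2r_0\}$.

We prescribe the final state and solve backward in time. The final state is chosen so that many modes peak together, as in dispersive blow-up [11].

**Lemma 5.** Let Assumptions 1–3 hold with lossless agents, let $\bar y$ be a flat point with normal $a$, and let $\bar h>0$. There are $\kappa,C>0$, depending on the agents only through upper bounds on $\|G\|$ and $\|\pi\|$, with the following property. Suppose that $0\le\delta<|a|r_0/\kappa$, and that $v\in X$ satisfies

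$$
\delta+a^\top G^*(I-T(-h))v\ge\psi(h),\qquad0<h\le\bar h. \tag{15}
$$

Then (8) has a solution on a finite interval $[0,t_1)$ with

$$
\|x(0)\|\le C(1+\|v\|),\qquad\frac{r_0}2\le|y(0)-\bar y|\le2r_0,\qquad\lim_{t\to t_1}y(t)=\bar y-\frac{\kappa\delta a}{|a|^2}.
$$

*Proof.* Write $s(y)=a^\top(\bar y-y)$ for the slack of the active constraint. There is $C_0$ such that $|u(y)|\le C_0b(s(y))$ whenever $|y-\bar y|\le2r_0$ and $s(y)>0$. By (7), $\psi(r)\le(r/h)^{1/(1+\gamma)}\psi(h)$ for $r\le h$, so

$$
\int_0^hb(\psi(r))\,dr=\int_0^h\frac{\psi(r)}r\,dr\le(1+\gamma)\psi(h). \tag{16}
$$

Choose

$$
\kappa\ge\max\big\{2,\ |a|r_0/\psi(\bar h),\ 2|a|\|G\|^2C_0(1+\gamma)\big\}.
$$

Take as final state $x^1=\kappa v+\pi(\bar y-\kappa\delta a/|a|^2-\kappa G^*v)$. Its backward free response is

$$
y^0(h)=G^*T(-h)x^1=\bar y-\kappa\delta a/|a|^2-\kappa G^*(I-T(-h))v .
$$

By (15), $s(y^0(h))\ge\kappa\psi(h)$. Hence $|y^0(0)-\bar y|<r_0\le|y^0(\bar h)-\bar y|$. Let $t_1\in(0,\bar h]$ be the first $h$ with $|y^0(h)-\bar y|=r_0$. On $[0,t_1]$, we have $\kappa\psi(h)\le|a|r_0$, with $\psi(0)=0$.

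Consider the closed, bounded, convex set

$$
\mathcal Y=\big\{z\in C([0,t_1];\mathbb R^m):\ |z(h)-y^0(h)|\le\kappa\psi(h)/(2|a|)\big\}.
$$

Every $z\in\mathcal Y$ satisfies $|z-y^0|\le r_0/2$ and $s(z(h))\ge\psi(h)$. For $h>0$, it follows that $z(h)\in\operatorname{int}\Omega$ and $|u(z(h))|\le C_0b(\psi(h))$. Define

$$
\tilde x_z(h)=T(-h)x^1-\int_0^hT(r-h)Gu(z(r))\,dr,\qquad\Gamma z=G^*\tilde x_z .
$$

By (16) and the choice of $\kappa$, $\Gamma$ maps $\mathcal Y$ into itself. It is continuous by dominated convergence. Its range is equicontinuous, because the kernel $G^*T(\cdot)G$ is continuous and the functions $u(z(\cdot))$ have a common integrable majorant. Schauder's theorem gives a fixed point $z$.

By the group property, $x(t)=\tilde x_z(t_1-t)$ is a mild solution of (8) on $[0,t_1)$, with output $z(t_1-t)$. The statements about $y$ follow from $z\in\mathcal Y$, and (16) gives $\|x(0)\|\le\|x^1\|+C$. ∎

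**Definition 3.** The function $\omega_a$ is *regular* if it is not identically zero and, for some $\lambda>1$ and $h_0>0$,

$$
\omega_a(h/\lambda)+\lambda^{-2}\omega_a(\lambda h)\le\tfrac14\omega_a(h),\qquad0<h\le h_0 .
$$

If $\omega_a(h)\asymp h^\nu$ near zero with $0<\nu<2$, then any large $\lambda$ will do.

**Definition 4.** The estimate (13) is *attained* if there are $\delta_0,C>0$ such that, for every small $\delta>0$, some solution with $d(y(0))\ge\delta_0$ and $\|x(0)-x^*\|^2\le C(1+\mathcal E(\delta))$ reaches a margin of at most $\delta$.

**Theorem 2.** Let Assumptions 1–3 hold with lossless agents. Let $\bar y$ be a flat point with normal $a$, and let $\omega_a$ be regular.

a) If $\mathcal E_a(0)<\infty$, then $\Sigma$ is not safe: some solution has $y(t)\to\bar y$ and $|u(y(t))|\to\infty$ in finite time.

b) If $m=1$, then (13) is attained, whether or not $\mathcal E(0)$ is finite.

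*Proof.* Let $\delta\ge0$ with $\mathcal E_a(\delta)<\infty$. We construct $v_\delta$ satisfying (15), with $\bar h=h_0/\lambda$, and

$$
\|v_\delta\|^2\le C(1+\mathcal E_a(\delta)). \tag{17}
$$

For $n\ge0$, let $h_n=h_0\lambda^{-2n}$ and $I_n=(1/(\lambda h_n),\lambda/h_n]$. These intervals are disjoint. By (5), the frequencies below $I_n$ contribute at most $2\lambda^{-2}\omega_a(\lambda h_n)$ to $\omega_a(h_n)$, and those above $I_n$ contribute at most $2\omega_a(h_n/\lambda)$. Regularity therefore gives $\mu_a(I_n)\ge\omega_a(h_n)/2$.

Let $v_\delta$ be the vector in (6) associated with

$$
\Lambda=\frac1{1-\cos(\lambda^{-4})}\sum_{n:\ \psi(h_n)\ge\delta}\frac{\psi(h_n)}{\mu_a(I_n)}\mathbf 1_{I_n}.
$$

Then $\|v_\delta\|^2\le C\sum\psi(h_n)^2/\omega_a(h_n)$, summed over the same $n$. Since $\omega_a\not\equiv0$, (5) gives $\omega_a\asymp\bar\omega_a$ on $(0,h_0]$. By (5) and (7), the term with index $n\ge1$ is at most $C\int_{\psi(h_n)}^{\psi(h_{n-1})}s\,ds/\bar\omega_a(\tau(s))$. This proves (17).

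By (6),

$$
a^\top G^*(I-T(-h))v_\delta=\int(1-\cos\xi h)\Lambda\,d\mu_a\ge0,
$$

so (15) holds when $\psi(h)\le\delta$. Otherwise, choose $n$ with $h_{n+1}<\lambda h\le h_n$. This $n$ occurs in $\Lambda$, and $\lambda^{-4}<\xi h\le1$ on $I_n$. The integral over $I_n$ alone is thus at least $\psi(h_n)\ge\psi(h)$, which proves (15).

For (a), apply Lemma 5 with $\delta=0$. The input diverges because exactly one term of $\nabla\phi$ does.

For (b), note that $\mathcal E_a\asymp\mathcal E$, and apply Lemma 5 with $\delta/(2\kappa)$ in place of $\delta$. The energy bound follows from (17) and (10). In one dimension, $r_0/2\le|y(0)-\bar y|\le2r_0$ bounds $d(y(0))$ from below. ∎

Regularity can be dropped if we ask about all agents of a given roughness.

**Theorem 3.** Let $b$ satisfy Assumption 2, and let $\omega$ be the roughness of any network satisfying Assumption 3. The following are equivalent:

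i) $\mathcal E(0)=\infty$;

ii) $\Sigma$ is safe for every game satisfying Assumption 1 and every network satisfying Assumption 3 whose roughness is $O(\bar\omega(h))$ as $h\to0$.

Moreover, there is a scalar lossless agent with roughness $\asymp\bar\omega$ near zero for which (13) is attained in every such game that has a flat point.

*Proof.* Theorem 1 shows that (i) implies (ii).

For the rest, let $\beta_0=1+\mu([0,2))$, and let $\beta_j=\mu([2^j,2^{j+1}))$ for $j\ge1$. Let $\tilde\mu$ spread the mass $\beta_j$ uniformly over $[2^j,2^{j+1})$, for each $j\ge0$. On the real Hilbert space $\mathbb R\oplus L^2(\tilde\mu;\mathbb C)$, define

$$
A(r,\varphi)=(0,\mathrm i\xi\varphi),\qquad Gu=(u,u\mathbf 1),\qquad\pi y=(y,0). \tag{18}
$$

This is a lossless agent. By (5), its roughness satisfies

$$
\tilde\omega(h)\asymp\sum_j\beta_j\chi_h(2^j)^2\asymp\bar\omega(h),\qquad0<h\le\tau_0. \tag{19}
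$$

Its energy integral is therefore comparable to $\mathcal E$. From now on, $\alpha_k$ and $c_k$ refer to this agent.

Let $\delta\ge0$ with $\mathcal E(\delta)<\infty$, and let $J=\{k:s_k\ge\delta\}$. Put $v=(0,\varphi)$, where $\varphi=(1-\mathrm i\epsilon)\Lambda_J(2^j)$ on $[2^j,2^{j+1})$ and $\epsilon\in(0,1)$. Since $\Lambda_J$ is nondecreasing, Lemma 3(a) and (10) give $\|v\|^2\le C(1+\mathcal E(\delta))$. Furthermore,

$$
G^*(I-T(-h))v=\sum_j\beta_j\Lambda_J(2^j)\,\Phi(2^jh),\qquad\Phi(t)=\int_1^2(1-\cos\xi t+\epsilon\sin\xi t)\,d\xi .
$$

The function $\int_1^2(1-\cos\xi t)\,d\xi$ is continuous and positive for $t\ge1$, and it tends to $1$. Take $\epsilon$ to be half its infimum there. For $0\le t\le1$ and $1\le\xi\le2$, we have $\sin\xi t\ge ct$. Hence $\Phi(t)\ge c\min(1,t)$ for all $t\ge0$.

Let $\tau_{k+1}<h\le\tau_k$. If $k\notin J$, then $\psi(h)\le s_k<\delta$. If $k\in J$, then (7) and (19) give

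$$
G^*(I-T(-h))v\ge c\,\alpha_k\sum_j\beta_j\chi_{\tau_k}(2^j)^2\ge c\,s_k\ge c\,\psi(h).
$$

So, for any scalar $a\ne0$, a fixed multiple of $v$ satisfies (15) with $\bar h=\tau_0$, as well as (17). The last two paragraphs of the proof of Theorem 2 now apply. They show that (13) is attained, and that this agent is not safe if $\mathcal E(0)<\infty$. ∎

*Remark 3.* The solutions constructed above remain feasible until they reach the boundary. What fails is that the feedback demands an unbounded force and then ceases to be defined.

Their initial states have finite energy but lie outside $D(A)$, which is consistent with [4], [5]. Indeed, by (3), the distance between two solutions of (8) does not increase, so $\|x(t+h)-x(t)\|\le\|x(h)-x(0)\|$. Lossless agents also satisfy $\frac d{dt}\pi^*x=u$. Thus $x(0)\in D(A)$ implies $|u(y(t))|\le\|\pi\|\,\|Ax(0)+Gu(y(0))\|$. Corollary 2 below shows that smoothness nevertheless gives no bound in terms of energy.

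## VI. Velocity Synchronization

We revisit the robots of [1], with a continuous appendage in place of the second mass. Each robot is a body of unit mass with velocity $y_i$, driven by a force $u_i$. It is either rigid, so that $\dot y_i=u_i$, or carries an undamped appendage with displacement $z(\zeta,t)$ satisfying

$$
\partial_t^2z+(-1)^j\partial_\zeta^{2j}z=0,\qquad0<\zeta<1 .
$$

The appendage is clamped to the body at $\zeta=0$ and free at $\zeta=1$. For $j=1$, it is a rod along the direction of motion. For $j=2$, it is an Euler–Bernoulli beam across that direction.

The state consists of the strain $\partial_\zeta^jz\in L^2(0,1)$ and the velocities $(v,y_i)\in L^2(0,1)\times\mathbb R$. Let $\mathcal D(v,y_i)=v^{(j)}$, on the domain where $v\in H^j(0,1)$, $v(0)=y_i$ and, for $j=2$, $v'(0)=0$. This operator is closed and densely defined, so

$$
A_i=\begin{bmatrix}0&\mathcal D\\-\mathcal D^*&0\end{bmatrix},\qquad G_iu_i=(0,0,u_i),\qquad\pi_iy_i=(0,y_i\mathbf 1,y_i)
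$$

define a lossless agent. Eliminating the strain from the resolvent equation leaves the positive operator $\sigma^2+\mathcal D^*\mathcal D$. Its variational characterization gives

$$
H_i(\sigma)=\frac{\sigma}{\sigma^2+Q(\sigma)},\qquad Q(\sigma)=\min_{(v,1)\in D(\mathcal D)}\int_0^1\big(\sigma^2v^2+(v^{(j)})^2\big)\,d\zeta .
$$

After rescaling $\zeta$, $Q(\sigma)$ equals $\sigma^{2-1/j}$ times the minimum of $\int_0^{\sigma^{1/j}}(v^2+(v^{(j)})^2)$ under the same conditions at $0$. For $\sigma\ge1$, this minimum is bounded below by its positive value at $\sigma=1$. It is bounded above by using a fixed test function supported in $[0,1)$. Since $\omega_i(1/\sigma)=Q/(\sigma^2+Q)$, we obtain, for $h\le1$,

$$
\omega_{\rm rod}(h)\asymp h,\qquad\omega_{\rm beam}(h)\asymp\sqrt h. \tag{20}
$$

**Corollary 1.** Let these robots play a game satisfying Assumption 1, with affine constraints of which none is redundant. Let $b(s)=\rho s^{-\gamma}$, with $\rho>0$ and $\gamma\ge1$. Then $\Sigma$ is safe if and only if no robot carries a beam or $\gamma\ge3$.

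*Proof.* Without beams, the integrand of $\mathcal E$ is at least $cs^{-\gamma}$, so $\mathcal E(0)=\infty$. With a beam, it is $\asymp s^{(1-\gamma)/2}$, so $\mathcal E(0)=\infty$ exactly when $\gamma\ge3$. Theorem 1 gives sufficiency.

Now suppose that robot $i$ carries a beam and $\gamma<3$. Since $\Omega$ is bounded, some facet has a normal $a$ with $a_i\ne0$. The relative interior of this facet consists of flat points, and $\omega_a=\sum_ka_k^2\omega_k\asymp\sqrt h$. Theorem 2(a) applies. ∎

This covers the leader–follower game of [1], with costs $(y_i-y_{i-1})^2$ and bounds on $|y_i-y_{i-1}|$. Writing each bound as two affine constraints leaves its log-barrier unchanged. A single beam makes that barrier unsafe for every $\rho$, while the barrier $\frac\rho2\sum_\ell g_\ell^{-2}$ is safe.

For one rod with the log-barrier, or one beam with the inverse-square barrier, $\mathcal E(\delta)\asymp\log(1/\delta)$. By Theorems 1 and 2(b), the worst margin on an interval $\Omega$ is then exponentially small in the initial energy, for large energies.

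The difference between rods and beams is also visible in finite-dimensional models. The operator $\mathcal D$ is onto and its domain embeds compactly, so $A_i$ has compact resolvent. For a single robot, let $P_n$ be the orthogonal projection onto the modes of frequency at most $n$. The *$n$-th truncation* is the agent $(A|_{P_nX},P_nG)$. Every truncation is safe by Remark 2.

**Corollary 2.** Let one robot use the log-barrier under Assumption 1, on an interval defined by two affine constraints.

a) For the rod, $d(y(0))\ge\delta_0>0$ implies $d(y(t))\ge\exp(-C(1+\|x(0)-x^*\|^2))$ in every truncation, with $C$ independent of $n$.

b) For the beam, there are $\delta_0,E>0$ such that, over initial states with $d(y(0))\ge\delta_0$ and $\|x(0)-x^*\|^2\le E$, the worst margin of the $n$-th truncation tends to $0$ and its peak input tends to $\infty$ as $n\to\infty$.

*Proof.* Truncation leaves $\pi$ and $x^*$ unchanged and does not increase $\omega$. It also keeps $\|\pi\|^{-1}\le\|P_nG\|\le\|G\|$. Part (a) therefore follows from (13) and (20).

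For (b), the vectors $v_\delta$ in the proof of Theorem 2 are bounded, because $\mathcal E(0)<\infty$. For $\delta>0$, they involve only bounded frequencies, so they belong to $P_nX$ for all large $n$ and still satisfy (15). Lemma 5 applies with constants independent of $n$. ∎

## VII. Shared Capacity Example

The roughness of a network is the sum of the roughnesses of its agents, and condition (1) is not preserved under sums. As a result, safety cannot be certified one agent at a time.

**Corollary 3.** There are two scalar lossless agents with the following properties under the log-barrier. Any network made of copies of just one of them is safe in every game satisfying Assumption 1. The two together are unsafe in every such game with the constraints $y_1\ge0$, $y_2\ge0$ and $y_1+y_2\le1$.

*Proof.* Let $\mu$ be the measure of the beam, which has total mass one. Put $\Xi_0=1$, and choose $\Xi_{j+1}\ge2\Xi_j$ such that $\mu((\Xi_{j+1},\infty))\le\Xi_j^{-2}$. Let agent $i\in\{1,2\}$ be (18), with $\tilde\mu$ replaced by the restriction of $\mu$ to the bands $(\Xi_j,\Xi_{j+1}]$ with $j\equiv i\pmod 2$.

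Suppose that band $j$ does not belong to agent $i$, and let $h=\Xi_j^{-2}$. Then

$$
\bar\omega_i(h)\le h^2+h^2\Xi_j^2+\mu((\Xi_{j+1},\infty))\le3h .
$$

So $[h/2,h]$ contributes at least $1/6$ to (1). There are infinitely many such intervals, and they are disjoint. Theorem 1 gives the first claim.

For the pair, $(1/2,1/2)$ is a flat point with normal $a=(1,1)$, and $\omega_a=\omega_{\rm beam}-O(h^2)\asymp\sqrt h$ near zero. Theorem 2(a) gives the second claim. ∎

## VIII. Conclusions

Passivity alone does not make barrier-based GNE seeking safe. For semilinear agents with quadratic storage and bounded input operators, one integral decides whether a barrier of the admissible growth protects all agents of a given roughness. The same integral gives the worst-case order of the energy needed to approach a constraint.

For an individual network, our converse requires losslessness, regularity and a flat point, so a particular damped agent is not shown to be unsafe when the test fails. Non-quadratic storage, unbounded input operators and barriers evaluated at estimated actions are not treated here.

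## Appendix

### A. Proof of Lemma 1

Let $d(q)\ge\theta$ and $y\in\operatorname{int}\Omega$. For $s=-g_\ell(y)$, convexity gives $\nabla g_\ell(y)^\top(y-q)\ge\theta-s$. Since $sb(s)$ is nonincreasing,

$$
b(s)(\theta-s)\ge\tfrac\theta2b(s)-b(s)\max(s-\tfrac\theta2,0)\ge\tfrac\theta2\big[b(s)-b(\tfrac\theta2)\big].
$$

Summing over $\ell$,

$$
(y-q)^\top\nabla\phi(y)\ge\tfrac\theta2\big[B(y)-p\,b(\tfrac\theta2)\big]. \tag{21}
$$

Take $q=y(0)+(\theta/d_0)(q_0-y(0))$. Then $|q-y(0)|\le C\theta$, and $d(q)\ge\theta$ because $d$ is concave. The function $z=y-W$ satisfies $\dot z=-M\nabla\phi(y)$ and $z(0)=y(0)$. Hence

$$
\frac12\frac d{dt}|z-q|^2_{M^{-1}}=-(y-q-W)^\top\nabla\phi(y)\le-\frac\theta4B(y)+\frac\theta2p\,b(\theta/2).
$$

Integrating over $[0,h]$ and dividing by $\theta/4$ proves the lemma. ∎

### B. Proof of Lemma 2

Let $\hat y$ solve (9) with $W=0$ and $\hat y(0)=y(0)$. It exists for all time, since $\phi(\hat y)$ does not increase.

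Require $2\sqrt K\bar s\le d_0$ and $\eta\le1/(2L)$, and apply Lemma 1 with $\theta=2\sqrt Ks$. By (7), $h\,b(\theta/2)\le\sqrt Ks$. Therefore

$$
\int_0^h\big[B(y)+B(\hat y)\big]dt\le C\sqrt K\,s, \tag{22}
$$

with $C$ independent of $K$.

By convexity, $\frac d{dt}|\nabla\phi(\hat y)|_M^2=-2\dot{\hat y}^\top\nabla^2\phi(\hat y)\dot{\hat y}\le0$. So (22) gives $|\nabla\phi(\hat y(h))|\le Cb(s)/\sqrt K$. Inequality (21) with $q=q_0$ and $\theta=d_0$ gives $B\le C(|\nabla\phi|+1)$. Consequently

$$
b\big(d(\hat y(h))\big)\le C_1\big(b(s)/\sqrt K+1\big),
$$

with $C_1$ independent of $K$. Fix $K$ such that $C_1/\sqrt K\le2^{-\gamma-1}$. Then take $\bar s$ small enough that also $C_1\le2^{-\gamma-1}b(\bar s)$. The right side is now at most $2^{-\gamma}b(s)\le b(2s)$, so $d(\hat y(h))\ge2s$.

Finally, let $z=y-W$. By monotonicity of $\nabla\phi$,

$$
\frac12\frac d{dt}|z-\hat y|_{M^{-1}}^2\le W^\top(\nabla\phi(y)-\nabla\phi(\hat y))\le\eta sL\big[B(y)+B(\hat y)\big].
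$$

With (22), this gives $|y(h)-\hat y(h)|\le\big(\eta+C(\eta\sqrt K)^{1/2}\big)s$, which is less than $s/L$ for small $\eta$. Since $d$ is $L$-Lipschitz on $\Omega$, $d(y(h))>s$. ∎

### C. Proof of Lemma 3

All sums over $j,k$ in part (a) run over $J$. We use

$$
\sum_{k\ge j}s_k\le2s_j,\qquad\sum_{j\le k}b(s_j)\le2b(s_k),\qquad\alpha_k\tau_kb(s_k)=c_k,
$$

where the second inequality follows from (7).

(a) Write $\Lambda_J=\Lambda'+\Lambda''$, with

$$
\Lambda'=\sum_k\alpha_k\mathbf 1_{\{\tau_k\xi\ge1\}},\qquad\Lambda''=\sum_k\alpha_k\tau_k\xi\,\mathbf 1_{\{\tau_k\xi<1\}} .
$$

By (5),

$$
\int(\Lambda')^2d\mu\le2\sum_{j\le k}\alpha_j\alpha_k\,\mu\{\xi\ge1/\tau_k\}\le4\sum_{j\le k}\alpha_js_k\le8S,
$$

$$
\int(\Lambda'')^2d\mu\le2\sum_{j\le k}\alpha_j\tau_j\alpha_k\tau_k\int_{\xi<1/\tau_j}\xi^2d\mu\le4\sum_{j\le k}b(s_j)\alpha_k\tau_k\le8S .
$$

Hence $\int\Lambda_J^2\,d\mu\le32S$. Since $\bar\omega(h)\ge h^2$, we also have $\alpha_j\tau_j\le b(s_j)$. Thus

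$$
\Big(\sum_k\alpha_k\tau_k\Big)^2\le2\sum_{j\le k}b(s_j)\alpha_k\tau_k\le4S .
$$

(b) Let $\nu$ be the sum over $l=1,\dots,m$ of the total variations of the measures $\langle P(\cdot)x,Ge_l\rangle$, carried to $[0,\infty)$ by $\xi\mapsto|\xi|$. For $0\le r\le h$, we have $|e^{\mathrm i\xi r}-1|\le2\chi_h(|\xi|)$. So (4) gives

$$
\Theta_h(x)\le2\int\chi_h\,d\nu .
$$

For any Borel function $\Lambda\ge0$, the Cauchy–Schwarz inequality for spectral measures gives

$$
\int\Lambda\,d\nu\le\sqrt m\,\|x\|\Big(\int\Lambda^2d\mu\Big)^{1/2}.
$$

Taking $\Lambda=\chi_h$ and using (5) proves the first bound. Taking $\Lambda=\Lambda_J$, and using $\chi_{Kh}\le K\chi_h$ and part (a), proves the second. ∎
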